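\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generalized Dantzig Selector without the Compatibility Factor:\\
Two-Sided Bounds and Faster Rates for the $k$-support Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known error bounds for the Generalized Dantzig Selector (GDS) with an arbitrary norm are proportional to a norm compatibility factor. We show that this factor can overstate the error polynomially, and we identify its replacement. For Gaussian designs and errors below the noise level, the error is controlled by the intersection of the descent set with a Euclidean neighborhood of the dual norm ball, whose thickness solves a Gaussian width equation. For every norm, every parameter and every seminorm loss, this gives upper and lower bounds on the largest error of a feasible point whose norm does not exceed that of the true parameter. The two bounds differ by a constant and by an arbitrarily small relative change of the sample size. For the $k$-support norm, we reduce the dependence on the dynamic range of the signal to its square root, and obtain the rate $(k\log(ep/k)/n)^{3/8}$ for all $k$-sparse unit vectors. At the usual tuning, the GDS itself attains both bounds up to logarithmic factors. In the same examples, least squares penalized by the $k$-support norm is polynomially worse at every penalty level.
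\end{abstract}

\section{Introduction}

The Dantzig Selector of Cand\`es and Tao \cite{ct07} estimates a sparse vector by minimizing the $L_1$ norm among vectors whose residual is nearly uncorrelated with the covariates. Chatterjee, Chen and Banerjee \cite{ccb14} extended it to an arbitrary norm $\cR$ with dual $\cR^*$. Given $y=X\theta^*+w$ with $X\in\R^{n\times p}$, their Generalized Dantzig Selector (GDS) is
\begin{equation}\label{eq:gds}
\hat\theta\in\argmin_{\theta\in\R^p}\ \cR(\theta)\qquad\text{s.t.}\quad \cR^*\big(X^T(y-X\theta)\big)\le\lambda_p .
\end{equation}
Let $\Omega$ be the unit ball of $\cR$, let $\cT$ be the descent cone at $\theta^*$, and let $\omega$ denote Gaussian width. For standard Gaussian design and noise, the main theorem of \cite{ccb14} gives
\begin{equation}\label{eq:old}
\|\hat\theta-\theta^*\|_2\lesssim \Psi\,\frac{\lambda_p}{n}\asymp\frac{\Psi\,\omega(\Omega)}{\sqrt n},
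\qquad \Psi=\sup_{\Delta\in\cT\setminus\{0\}}\frac{\cR(\Delta)}{\|\Delta\|_2},
\end{equation}
once $n\gtrsim\omega(\cT\cap\mathbb S^{p-1})^2$. To our knowledge this is still the best rate available for general norms. Cai, Liang and Rakhlin \cite{clr16} prove a bound of the same form. Chen and Banerjee estimate its ingredients for atomic norms \cite{cb15} and extend it to sub-Gaussian matrix measurements \cite{cb16}. Compatibility factors also govern the corresponding bounds for penalized least squares \cite{nrwy12,bcfs14}.

The proof of \eqref{eq:old} uses two facts: $\hat\theta$ is feasible, and $\cR(\hat\theta)\le\cR(\theta^*)$. Call a vector with these two properties a \emph{candidate}. Our main result, Theorem~\ref{th:main}, determines how far a candidate can be from $\theta^*$, for every norm, every $\theta^*$ and every seminorm loss, at distances up to the noise level. It implies \eqref{eq:old} whenever \eqref{eq:old} proves consistency. It also applies with $n\ll p$ when $\cT$ is a half-space, where \eqref{eq:old} is unavailable. Its lower bound shows that no argument based on these two facts alone can do essentially better. Theorem~\ref{th:cone} has no restriction on the size of the error. At the sample size of \eqref{eq:old}, and for sub-Gaussian designs, it replaces $\Psi$ by a quantity that is never of larger order.

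For the $L_1$ norm, the idea of using the dual constraint directly, without passing through a restricted eigenvalue, is due to Ye and Zhang \cite{yz10} (cone invertibility factors) and Gautier and Tsybakov \cite{gt11} (sensitivities). Dobriban and Fan \cite{df16} transfer sensitivities from the population to the sample when $n\gtrsim s^2\log p$, where $s$ is the sparsity. Theorem~\ref{th:main} can be read as a two-sided evaluation of localized sensitivities for all norms. Fixed points of localized widths are a standard tool for penalized estimators \cite{lm18}. Ours measures the thickness of a neighborhood of the dual ball. It comes from a Dvoretzky-type estimate for the centered sample covariance matrix, whose proof follows the net argument of Milman \cite{mil71}.

We apply the theory to the $k$-support norm \cite{afs12}, the main example of \cite{ccb14}. For a vector with exactly $k$ nonzero entries and dynamic range $\rho$, the factor $\Psi$ grows linearly in $\rho$. We show that the error grows only like $\sqrt\rho$. We also obtain a rate with exponent $3/8$ for all $k$-sparse vectors. Both exponents are sharp for the estimator \eqref{eq:gds} itself, whereas penalized least squares cannot improve on the exponent $1/3$. The familiar parallel between the Lasso and the Dantzig Selector \cite{brt09} thus fails for this norm, in favor of the Dantzig Selector.

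Section~\ref{sec:general} treats general norms, Section~\ref{sec:ksup} treats the $k$-support norm, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendices.

\section{General Statistical Recovery Guarantees}\label{sec:general}

Throughout, $\theta^*\ne0$, $\lambda_p>0$, and $\hat\theta$ is any solution of \eqref{eq:gds}. The letters $c,C$ denote positive absolute constants that may change from line to line. Let $B$ be the Euclidean unit ball. For a nonempty bounded set $V$ and $g\sim N(0,I_p)$, put
\[
\omega(V)=\mathbf E\sup_{v\in V}\ip gv,\qquad \rad(V)=\sup_{v\in V}\|v\|_2,\qquad \omega_t(V)=\omega(V)+t\rad(V).
\]
We fix a confidence parameter $1\le t\le\sqrt n$ and write
\[
\mu=\frac{\lambda_p}{n},\qquad \beta=\frac{\omega_t(\Omega)}{\sqrt n},\qquad \bar r=\frac\mu\beta,\qquad \cC_\mu=\{v:\cR^*(v)\le\mu\}.
\]
The descent set, which generates the cone $\cT$, and the set of errors of candidates are
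\[
\cD=\{\Delta:\cR(\theta^*+\Delta)\le\cR(\theta^*)\},\qquad
\cA=\big\{\Delta\in\cD:\cR^*\big(X^T(w-X\Delta)\big)\le\lambda_p\big\}.
\]
Our only assumption on the noise is
\begin{equation}\label{eq:noise}
\cR^*(X^Tw)\le\lambda_p/2 .
\end{equation}
Under \eqref{eq:noise}, the convex set $\cA$ contains both $0$ and $\hat\theta-\theta^*$.

\subsection{Two-Sided Bounds for Any Norm}

For $\eta\ge0$ define the deterministic convex set
\[
\cE(\eta)=\cD\cap\bar rB\cap(\cC_\mu+\eta B),
\]
and for $a>0$ let
\begin{equation}\label{eq:fixed}
\eta_a=\sup\big\{\eta\ge0:\ \omega(\cE(\eta))\ge a\sqrt n\,\eta\big\},\qquad \cE_a=\cE(\eta_a).
\end{equation}
The function $\eta\mapsto\omega(\cE(\eta))$ is bounded and nondecreasing. Hence $\eta_a$ is finite, and approaching it from both sides gives $\omega(\cE_a)=a\sqrt n\,\eta_a$.

\begin{theo}\label{th:main}
Let $X$ have i.i.d.\ $N(0,1)$ entries, let $\delta\in(0,1)$, and let $\ell$ be any seminorm on $\R^p$. With probability at least $1-Ce^{-t^2}$, the following hold for every $w$ satisfying \eqref{eq:noise}.
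\begin{enumerate}
\item[(a)] $\cA\cap\bar rB\subseteq C\delta^{-2}\cE_{1-\delta}$. If the set on the right has radius less than $\bar r$, then it contains all of $\cA$, and in particular
\[
\ell(\hat\theta-\theta^*)\le C\delta^{-2}\max_{\Delta\in\cE_{1-\delta}}\ell(\Delta).
\]
\item[(b)] Conversely,
\[
\max_{\Delta\in\cA\cap\bar rB}\ell(\Delta)\ge c\,\delta^{3}\max_{\Delta\in\cE_{1+\delta}}\ell(\Delta).
\]
\end{enumerate}
\end{theo}

The two parts use the same equation, with $\sqrt n$ multiplied by $1-\delta$ and by $1+\delta$. Part (b) concerns the worst candidate, and the minimizer $\hat\theta$ may be better. Lower bounds for $\hat\theta$ itself appear in Section~\ref{sec:lower}.

\medskip\noindent\textbf{Remark on tuning:} Let $w\sim N(0,\sigma^2I_n)$ be independent of $X$, so that $X^Tw=\|w\|_2\,g$ with $g$ standard Gaussian. With probability at least $1-2e^{-t^2}$ we have $\|w\|_2\le(1+\sqrt2)\sigma\sqrt n$ and $\cR^*(g)\le\sqrt2\,\omega_t(\Omega)$. Then \eqref{eq:noise} holds for
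\begin{equation}\label{eq:tuning}
\lambda_p=8\sigma\sqrt n\,\omega_t(\Omega),\qquad\text{which gives}\quad\mu=8\sigma\beta,\quad\bar r=8\sigma .
\end{equation}
Since $\rad(\Omega)\le\sqrt{\pi/2}\,\omega(\Omega)$, this is the tuning of \cite{ccb14} at any fixed confidence level. The truncation at $\bar r$ is a truncation at the noise level.

\medskip\noindent\textbf{Remark on the earlier bound:} Let $\eta=\eta_{1/2}$ and $H=\max_{\cE_{1/2}}\cR$. For $\Delta\in\cE_{1/2}$ and $u\in\R^p$,
\begin{equation}\label{eq:tools}
|\ip u\Delta|\le\mu\cR(u)+\eta\|u\|_2,\qquad \rad(\cE_{1/2})\le\sqrt{\mu H}+\eta,\qquad \eta\le2\beta H .
\end{equation}
The first inequality says that $\Delta\in\cC_\mu+\eta B$. The second follows by taking $u=\Delta$, and the third follows from $\cE_{1/2}\subseteq H\Omega$. The choice $u=\Delta$ also gives $\rad(\cE_{1/2})\le\Psi\mu+2\beta\Psi\rad(\cE_{1/2})$. If $\Psi\beta\le c$, which means that the bound \eqref{eq:old} is at most $c\bar r$, we get $\rad(\cE_{1/2})\le2\Psi\mu$ and recover \eqref{eq:old}. The gain comes from testing against directions $u$ other than $\Delta$.

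\subsection{A Replacement for the Compatibility Factor}

For $0\le\epsilon<1$ define
\[
\Phi_\epsilon=\sup\big\{\|\Delta\|_2:\ \Delta\in\cT,\ \dist(\Delta,\cC_1)\le\epsilon\|\Delta\|_2\big\},
\qquad\text{so that}\quad\Phi_0=\sup_{\Delta\in\cT\setminus\{0\}}\frac{\|\Delta\|_2}{\cR^*(\Delta)} .
\]
Each $\Delta$ in the first supremum satisfies $\|\Delta\|_2^2\le\cR(\Delta)+\epsilon\|\Delta\|_2^2$. Therefore $\Phi_\epsilon\le\Psi/(1-\epsilon)$.

\begin{corr}\label{co:phi}
Let $X$ be as in Theorem~\ref{th:main}, and let $n\ge C\Phi_0^2\big(\omega_t(\Omega)+\rad(\Omega)\,\omega(\cT\cap B)\big)^2$. With probability at least $1-Ce^{-t^2}$, condition \eqref{eq:noise} implies $\|\hat\theta-\theta^*\|_2\le C\Phi_0\lambda_p/n$.
\end{corr}
\begin{proof}
With $r=\rad(\cE_{1/2})$ we have $\eta_{1/2}\le2r\,\omega(\cT\cap B)/\sqrt n$. So $r\le\Phi_0(\mu+\rad(\Omega)\eta_{1/2})\le\Phi_0\mu+r/2$. Thus $r\le2\Phi_0\mu=2\Phi_0\beta\bar r$. Since $\Phi_0\beta$ is small, Theorem~\ref{th:main}(a) applies with $\delta=1/2$.
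\end{proof}

For fixed $\epsilon>0$, the order of sample size in \eqref{eq:old} suffices, and the design need not be Gaussian.

\begin{theo}\label{th:cone}
Let the rows of $X$ be independent and isotropic with sub-Gaussian norm at most $K$, and allow $c,C$ to depend on $K$. Let $\epsilon\in(0,1)$ and $n\ge C\epsilon^{-4}\omega(\cT\cap B)^2$. With probability at least $1-2e^{-c\epsilon^4n}$, for every $w$ satisfying \eqref{eq:noise},
\[
\|\hat\theta-\theta^*\|_2\le2\,\Phi_\epsilon\,\lambda_p/n .
\]
\end{theo}

\paragraph{Example: the $L_1$ norm.}
This example shows that the thickening $\eta B$ cannot be dropped from Theorem~\ref{th:main}. Let $\theta^*$ have $s\le p/2$ nonzero entries, each at least $\mu$ in magnitude, and let $\beta\sqrt s\le c$. Here $\Psi\le2\sqrt s$, so $\rad(\cE_{1/2})\le4\mu\sqrt s$ and the $L_2$ bound is the known one. Since $\omega(\cT\cap B)^2\le Cs\log(ep/s)$ \cite{crpw12}, we get $\eta_{1/2}\le C\mu s\sqrt{\log(ep/s)/n}$.

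On the other hand, $\cE(0)$ contains $\mu(z-\sign\theta^*)$ for every $z\in\{0,\pm1\}^p$ with $s$ nonzero entries, all outside the support of $\theta^*$. These points have width at least $c\mu s\sqrt{\log(ep/s)}$, so $\eta_{3/2}$ and $\eta_{1/2}$ have the same order. For $j$ outside the support, $\cE_{3/2}$ contains $\frac12(\mu+\eta_{3/2})(e_j-s^{-1}\sign\theta^*)$. Theorem~\ref{th:main} now gives
\[
\max_{\Delta\in\cA}\|\Delta\|_\infty\asymp\mu\Big(1+s\sqrt{\log(ep/s)/n}\Big).
\]
Every point of $\cE(0)$ has $L_\infty$ norm at most $\mu$, which is much smaller when $n\ll s^2\log(ep/s)$.

\section{Dantzig Selection with the $k$-support Norm}\label{sec:ksup}

In this section $\cR=\|\cdot\|_k^{sp}$ and $X$ has i.i.d.\ $N(0,1)$ entries. The ball $\Omega$ is the convex hull of the $k$-sparse vectors in $B$, and $\cR^*(v)$ is the Euclidean length of the $k$ largest entries of $v$ in magnitude \cite{afs12}. We take $t=\sqrt{k\log(ep/k)}$, so that $e^{-t^2}\le1/p$. The estimate $\omega(\Omega)\le\sqrt2\,t+\sqrt k$ of \cite[Theorem 4]{ccb14} gives
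\[
\sqrt{k\log(ep/k)/n}\ \le\ \beta\ \le\ 4\sqrt{k\log(ep/k)/n}.
\]

\subsection{Statistical Recovery Guarantees}

Let $S$ be the support of $\theta^*$ and $s=|S|$. If $s\ge k$, choose a subgradient $u$ of $\cR$ at $\theta^*$ that is supported on $S$. (The restriction of any subgradient to $S$ will do.) Let $|u|_k^\downarrow$ be its $k$th largest magnitude, and define the \emph{dynamic range}
\[
\rho=\frac1{\sqrt k\,|u|_k^\downarrow}\ge1 .
\]
For $s=k$ we have $u=\theta^*/\|\theta^*\|_2$. Then $\rho$ is the root mean square of the nonzero entries divided by their smallest magnitude.

\begin{theo}\label{th:ksup}
With probability at least $1-C/p$, the following hold for every $w$ satisfying \eqref{eq:noise}.
\begin{enumerate}
\item[(a)] If $s\ge k$ and $\beta(\rho+\sqrt{s/k})\le c$, then $\|\hat\theta-\theta^*\|_2\le C\mu\sqrt{\rho+s/k}$.
\item[(b)] If $s\le k$, $\beta\le c$ and $\mu\ge32\beta^2\|\theta^*\|_2$, then $\|\hat\theta-\theta^*\|_2\le C\mu^{3/4}\|\theta^*\|_2^{1/4}$.
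\end{enumerate}
\end{theo}

With the tuning \eqref{eq:tuning}, the two bounds are of order
\[
\sigma\sqrt{\frac{(\rho k+s)\log(ep/k)}n}\qquad\text{and}\qquad
\sigma^{3/4}\|\theta^*\|_2^{1/4}\Big(\frac{k\log(ep/k)}n\Big)^{3/8}.
\]

\noindent\textbf{Remark:} Neither bound can be reached by a better estimate of $\Psi$ in \eqref{eq:old}. If $s<k$, the only subgradient at $\theta^*$ is $\theta^*/\|\theta^*\|_2$. The closure of $\cT$ is then a half-space, and \eqref{eq:old} needs $n\gtrsim p$. If $s=k$, the subgradients are the vectors $u+v$ with $v$ supported on $S^c$ and $\|v\|_\infty\le1/(\rho\sqrt k)$. Let $z$ vanish on $S$ and be constant on $S^c$, with $\|z\|_1=\rho\sqrt k/2$. Then $z-u\in\cT$ and $\cR(z-u)\ge\|z\|_1/\sqrt k=\rho/2$. Hence $\Psi\ge\rho/3$ whenever $p\ge2\rho^2k$, while the factor in part (a) is $\sqrt{\rho+1}$.

\subsection{Lower Bounds and Comparison with Penalized Least Squares}\label{sec:lower}

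For $\gamma>0$ let
\[
\tilde\theta_\gamma\in\argmin_\theta\ \frac1{2n}\|y-X\theta\|_2^2+\gamma\|\theta\|_k^{sp}.
\]
This family includes every nonzero solution for the squared penalty used in \cite{afs12}, because the optimality conditions have the same form.

\begin{theo}\label{th:lower}
There is an absolute constant $C_0$ with the following property. Let $k\ge2$, $p\ge2n$ and $L=\log(ep)$. Let $w\sim N(0,I_n)$ be independent of $X$, and use the tuning \eqref{eq:tuning}, so that $\mu=8\beta$. For $0\le\nu\le1/\sqrt k$ let
\[
\theta^*=(1,\underbrace{\nu,\dots,\nu}_{k-1},0,\dots,0),\qquad \rho=\frac{\|\theta^*\|_2}{\sqrt k\,\nu}\in[1,\infty].
\]
If $\min\{\rho,\mu^{-1/3}\}\ge C_0L^2$, then with probability at least $1-C/p$,
\begin{gather}
cL^{-3/2}\min\{\sqrt\rho\,\mu,\ \mu^{3/4}\}\ \le\ \|\hat\theta-\theta^*\|_2\ \le\ C\min\{\sqrt\rho\,\mu,\ \mu^{3/4}\},\label{eq:lowgds}\\
\|\tilde\theta_\gamma-\theta^*\|_2\ \ge\ cL^{-3/2}\min\{\rho\,\mu,\ \mu^{2/3}\}\qquad\text{simultaneously for all }\gamma>0.\label{eq:lowls}
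\end{gather}
\end{theo}

\noindent\textbf{Remark:} Take $\nu=0$, $k\le n^{0.99}$ and $p$ polynomial in $n$. Up to logarithms, the GDS has error $(k/n)^{3/8}$. Penalized least squares has error at least $(k/n)^{1/3}$, even if $\gamma$ is chosen with knowledge of $\theta^*$ and the data.

\section{Conclusions}\label{sec:conc}

Below the noise level, the size of the set of GDS candidates is determined by the descent set, the dual ball and one scalar equation. This description holds for every norm and can be polynomially sharper than the compatibility bound. For the $k$-support norm it yields the correct exponents at the usual tuning, and these are better than the exponents of penalized least squares. We leave open a two-sided description above the noise level, the logarithmic gap in \eqref{eq:lowgds}, and the question of which norms make the minimizer as bad as the worst candidate.

\begin{thebibliography}{99}\small
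\bibitem{afs12} A.~Argyriou, R.~Foygel and N.~Srebro. Sparse prediction with the $k$-support norm. \emph{NIPS}, 2012.
\bibitem{bcfs14} A.~Banerjee, S.~Chen, F.~Fazayeli and V.~Sivakumar. Estimation with norm regularization. \emph{NIPS}, 2014.
\bibitem{brt09} P.~Bickel, Y.~Ritov and A.~Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 2009.
\bibitem{clr16} T.~Cai, T.~Liang and A.~Rakhlin. Geometric inference for general high-dimensional linear inverse problems. \emph{Ann. Statist.} 44, 2016.
\bibitem{ct07} E.~Cand\`es and T.~Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35, 2007.
\bibitem{crpw12} V.~Chandrasekaran, B.~Recht, P.~Parrilo and A.~Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{ccb14} S.~Chatterjee, S.~Chen and A.~Banerjee. Generalized Dantzig Selector: application to the $k$-support norm. \emph{NIPS}, 2014. arXiv:1406.5291.
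\bibitem{cb15} S.~Chen and A.~Banerjee. Structured estimation with atomic norms: general bounds and applications. \emph{NIPS}, 2015.
\bibitem{cb16} S.~Chen and A.~Banerjee. Structured matrix recovery via the generalized Dantzig selector. \emph{NIPS}, 2016.
\bibitem{df16} E.~Dobriban and J.~Fan. Regularity properties for sparse regression. arXiv:1305.5198.
\bibitem{gt11} E.~Gautier and A.~Tsybakov. High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454, 2011.
\bibitem{lm18} G.~Lecu\'e and S.~Mendelson. Regularization and the small-ball method I: sparse recovery. \emph{Ann. Statist.} 46, 2018.
\bibitem{lt91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{lmpv} C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. \emph{Geometric Aspects of Functional Analysis}, 2017. arXiv:1603.00897.
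\bibitem{men16} S.~Mendelson. Upper bounds on product and multiplier empirical processes. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem{mil71} V.~Milman. A new proof of A.~Dvoretzky's theorem on cross-sections of convex bodies. \emph{Funct. Anal. Appl.} 5, 1971.
\bibitem{nrwy12} S.~Negahban, P.~Ravikumar, M.~Wainwright and B.~Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statist. Sci.} 27, 2012.
\bibitem{ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{yz10} F.~Ye and C.-H.~Zhang. Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. \emph{J. Mach. Learn. Res.} 11, 2010.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:main}}

Write $\|\cdot\|=\|\cdot\|_2$ and
\[
\hS=\frac{X^TX}n,\qquad W=\hS-I,\qquad \xi=\frac{X^Tw}n,\qquad h_V(x)=\sup_{v\in V}\ip vx,\qquad \alpha_V=\frac{\omega_t(V)}{\sqrt n}.
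\]
Under \eqref{eq:noise} we have $\xi\in\cC_{\mu/2}$, so
\begin{equation}\label{eq:sandwich}
\{\Delta\in\cD:\hS\Delta\in\cC_{\mu/2}\}\subseteq\cA\subseteq\{\Delta\in\cD:\hS\Delta\in\cC_{3\mu/2}\}.
\end{equation}
Since $\|u\|\le\rad(\Omega)\cR(u)$, we also have
\begin{equation}\label{eq:absorb}
t\|u\|/\sqrt n\le\beta\,\cR(u)\qquad\text{for all }u.
\end{equation}

We use three standard Gaussian facts \cite{lt91,ver18}. An $r$-Lipschitz function of $g$ has variance at most $r^2$, and exceeds its mean by $rx$ with probability at most $e^{-x^2/2}$. A bounded set $U$ has an $\varepsilon$-net $\mathcal N\subseteq U$ with $\varepsilon\sqrt{\log|\mathcal N|}\le C\omega(U)$ (Sudakov). A $1$-Lipschitz map does not increase Gaussian width (Sudakov--Fernique).

The first lemma is a known type of product bound \cite{men16}. We derive the form that we need.

\begin{lemm}\label{le:product}
Let $X$ be as in Theorem~\ref{th:cone}, and let $U,V$ be nonempty bounded sets. With probability at least $1-2e^{-t^2}$,
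\[
\sup_{u\in U,\,v\in V}|\ip u{Wv}|\le C\big(\alpha_U\rad(V)+\alpha_V\rad(U)+\alpha_U\alpha_V\big),
\]
where $C$ depends only on $K$.
\end{lemm}
\begin{proof}
We may assume that neither set is $\{0\}$. By \cite[Theorem 1.4]{lmpv}, for a bounded set $T$ we have $\sup_{x\in T}\big|\|Xx\|-\sqrt n\|x\|\big|\le CK^2\omega_t(T)$ with probability at least $1-e^{-t^2}$. On this event $|\ip x{Wx}|\le C\alpha_Td_T$ for $x\in T$, where $d_T=\rad(T)+\alpha_T$. Apply this to $T=aU\pm a^{-1}V$. By polarization,
\[
|\ip u{Wv}|\le C(a\alpha_U+a^{-1}\alpha_V)(ad_U+a^{-1}d_V).
\]
For $a^4=\alpha_Vd_V/(\alpha_Ud_U)$, the right side is at most $2C(\alpha_Ud_V+\alpha_Vd_U)$.
\end{proof}

The next lemma is the main step. For convex $V$ it says that, up to adding a multiple of the dual ball, $WV$ is almost a Euclidean ball of radius $\omega(V)/\sqrt n$.

\begin{lemm}\label{le:dv}
Let $X$ have i.i.d.\ $N(0,1)$ entries, and let $r>0$ and $\delta\in(0,1)$. Let $V\subseteq rB$ be nonempty, with $m:=\omega(V)/\sqrt n\le r$. With probability at least $1-Ce^{-t^2}$,
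\[
\big|h_V(Wu)-m\|u\|\big|\le\delta m\|u\|+C_*\delta^{-2}r\beta\,\cR(u)\qquad\text{for all }u\in\R^p,
\]
where $C_*\ge1$ is an absolute constant.
\end{lemm}
\begin{proof}
Let $\varepsilon=c_0\delta$ for a small absolute constant $c_0$, and set
\[
m'=m+\frac{tr}{\sqrt n}\le2r,\qquad \kappa=\frac{\varepsilon^2m'}{r\beta},\qquad U=\kappa\Omega\cap B .
\]
Then $\alpha_V\le m'$ and $\alpha_U\le\kappa\beta=\varepsilon^2m'/r\le2\varepsilon^2$.

\emph{Case 1: $\cR(u)>\kappa\|u\|$.} Lemma~\ref{le:product} gives $|h_V(Wu')|\le Cm'$ for all $u'\in U$. Taking $u'=\kappa u/\cR(u)\in U$, we get
\[
\big|h_V(Wu)-m\|u\|\big|\le Cm'\cR(u)/\kappa=C\varepsilon^{-2}r\beta\,\cR(u).
\]

\emph{Case 2: $0<\cR(u)\le\kappa\|u\|$.} By homogeneity we may take $u\in U_0=U\cap\mathbb S^{p-1}$, and then $\rad(U)=1$. Let $\mathcal N$ be a Sudakov $\varepsilon$-net of $U_0$, and put $x=(2\log|\mathcal N|+2t^2)^{1/2}$. For small $c_0$,
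\[
1\le x\le C\omega_t(U)/\varepsilon\le C\varepsilon\sqrt n\,m'/r\le\sqrt n .
\]
Fix $u\in\mathcal N$ and let $\chi=\|Xu\|/\sqrt n$. The matrix $X(I-uu^T)$ is independent of $Xu$. Therefore $Wu$ has the law of
\[
\frac{\chi}{\sqrt n}\,g+\Big(\chi^2-1-\frac{\chi\ip gu}{\sqrt n}\Big)u ,
\]
with $g$ standard Gaussian and independent of $\chi$. With probability at least $1-6e^{-x^2/2}$,
\[
|\chi-1|\le2x/\sqrt n,\qquad|\ip gu|\le x,\qquad|h_V(g)-\omega(V)|\le rx .
\]
The function $h_V$ is positively homogeneous and $r$-Lipschitz, and $m\le r$. So on this event
\[
|h_V(Wu)-m|\le|\chi-1|m+r|\chi^2-1|+2\chi rx/\sqrt n\le Crx/\sqrt n\le C\varepsilon m' .
\]
A union bound makes this hold on all of $\mathcal N$ with probability at least $1-6e^{-t^2}$.

The difference between a point of $U_0$ and its nearest net point lies in $U'=2U\cap\varepsilon B$. Since $\alpha_{U'}\le2\alpha_U$ and $\rad(U')\le\varepsilon$, Lemma~\ref{le:product} gives $|\ip{u'}{Wv}|\le C\varepsilon m'$ on $U'\times V$. Hence, for all $u\in U_0$ and small $c_0$,
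\[
|h_V(Wu)-m|\le C\varepsilon m'\le\delta m+tr/\sqrt n\le\delta m+r\beta\,\cR(u),
\]
where the last step is \eqref{eq:absorb}.
\end{proof}

\subsection{The upper bound}

Let $\eta=\eta_{1-\delta}$, $Q=\cC_\mu+\eta B$ and $M=8C_*\delta^{-2}$. The symmetric convex body $Q$ has support function $h_Q(u)=\mu\cR(u)+\eta\|u\|$. Write $\|\cdot\|_Q$ for the norm with unit ball $Q$. Since $\cD$ is convex and contains $0$,
\[
V:=\cD\cap\bar rB\cap MQ\subseteq M\cE_{1-\delta}.
\]
So it suffices to show that $\cA\cap\bar rB\subseteq MQ$. This is immediate if $M\eta\ge\bar r$.

Otherwise $\omega(V)/\sqrt n\le(1-\delta)M\eta\le\bar r$. Apply Lemma~\ref{le:dv} with radius $\bar r$ and accuracy $\delta/2$, and recall that $\bar r\beta=\mu$. For all $u$,
\[
h_V(Wu)\le(1+\delta/2)(1-\delta)M\eta\|u\|+\tfrac12M\mu\cR(u)\le(1-\delta/2)M\,h_Q(u).
\]
As $W$ is symmetric, this means $WV\subseteq(1-\delta/2)MQ$.

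Suppose that $\Delta\in\cA\cap\bar rB$ has $\|\Delta\|_Q>M$. Then $M\Delta/\|\Delta\|_Q\in V$, and \eqref{eq:sandwich} gives
\[
\|\Delta\|_Q\le\|\hS\Delta\|_Q+\|W\Delta\|_Q\le\tfrac32+(1-\delta/2)\|\Delta\|_Q .
\]
So $\|\Delta\|_Q\le3/\delta\le M$, a contradiction. Finally, $\cA$ is convex and contains $0$. If $\cA\cap\bar rB$ has radius less than $\bar r$, it therefore equals $\cA$. This proves (a).

\subsection{The lower bound}

Let $E=\cE_{1+\delta}$ and $\eta=\min\{\eta_{1+\delta},\bar r\}$. Then $E\subseteq\cC_\mu+\eta B$ and $\omega(E)\ge(1+\delta)\sqrt n\,\eta$. Let $\Lambda=\max_E\ell$ be attained at $\Delta_0$, and choose a linear functional $f$ with $|f|\le\ell$ and $f(\Delta_0)=\Lambda$.

\emph{Step 1: a wide convex subset on which the loss is large.} Put
\[
E_-=E\cap\{f\le-\delta\Lambda/8\},\qquad E_+=E\cap\{f\ge-\delta\Lambda/8\}.
\]
One of these sets has width at least $\omega(E)-2\bar r$. This is clear if $E_-$ is empty. Otherwise $h_E(g)$ is the maximum of $h_{E_-}(g)$ and $h_{E_+}(g)$, each of which has variance at most $\bar r^2$.

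If $E_-$ has such a width, let $V_0=E_-$. If not, let $V_0=(1-\delta/4)E_++(\delta/4)\Delta_0$, on which $f\ge\delta\Lambda/8$. In both cases $V_0\subseteq E$ is compact and convex, and $\ell\ge\delta\Lambda/8$ on $V_0$. Since $(1-\delta/4)(1+\delta)\ge1+\delta/2$, we have $\omega(V_0)\ge(1+\delta/2)\sqrt n\,\eta-2\bar r$. Shrinking $V_0$ toward one of its points if necessary, we obtain a compact convex set $V\subseteq V_0$ with
\[
(1+\delta/2)\eta-2\bar r/\sqrt n\ \le\ m:=\omega(V)/\sqrt n\ \le\ 2\eta\le2\bar r .
\]

\emph{Step 2: a point of $V$ that is feasible after rescaling.} Apply Lemma~\ref{le:dv} with radius $2\bar r$ and accuracy $\delta/4$. We use $V\subseteq\cC_\mu+\eta B$, then $(1-\delta/4)(1+\delta/2)\ge1$, and then \eqref{eq:absorb}. For every $u$,
\begin{align*}
h_V(\hS u)&\ge h_V(Wu)-\mu\cR(u)-\eta\|u\|\\
&\ge\big((1-\delta/4)m-\eta\big)\|u\|-(1+32C_*\delta^{-2})\mu\cR(u)\\
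&\ge-2\bar r\|u\|/\sqrt n-(1+32C_*\delta^{-2})\mu\cR(u)\ \ge\ -M'\mu\cR(u),
\end{align*}
where $M'=35C_*\delta^{-2}$. The compact convex set $\hS V+\cC_{M'\mu}$ thus has a nonnegative support function, so it contains $0$. Hence some $v\in V$ has $\hS v\in\cC_{M'\mu}$. By \eqref{eq:sandwich}, the point $v/(2M')$ lies in $\cA\cap\bar rB$. Its loss is at least $\delta\Lambda/(16M')\ge c\delta^3\Lambda$. This proves (b). \qed

\section{Proof of Theorem~\ref{th:cone}}

Let $\mu_1=3\mu/2$, $r=2\mu\Phi_\epsilon>0$ and $V=\cT\cap rB$. Let $P(\Delta)$ be $\Delta$ minus its Euclidean projection onto $\cC_{\mu_1}$. This is the proximal map of $\mu_1\cR$, so it is $1$-Lipschitz and fixes $0$. The set $U=P(V)$ therefore satisfies $\rad(U)\le r$ and $\omega(U)\le\omega(V)$.

Apply Lemma~\ref{le:product} with $t=c_0\epsilon^2\sqrt n$, where $c_0$ is small in terms of $K$. The hypothesis on $n$ gives $\alpha_U,\alpha_V\le2c_0\epsilon^2r$. It also gives $t\ge1$, because $\omega(\cT\cap B)\ge1/\sqrt{2\pi}$. With the stated probability, $|\ip u{Wv}|\le\epsilon^2r^2$ on $U\times V$.

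Suppose that $\|\hat\theta-\theta^*\|>r$, and shrink the error to a vector $\Delta$ of length $r$. Then $\Delta\in V$, and $\hS\Delta\in\cC_{\mu_1}$ by \eqref{eq:sandwich}. For $u=P(\Delta)$, the projection $\Delta-u$ maximizes $\ip u\cdot$ over $\cC_{\mu_1}$. Hence
\[
\|u\|^2+\mu_1\cR(u)=\ip u\Delta=\ip u{\hS\Delta}-\ip u{W\Delta}\le\mu_1\cR(u)+\epsilon^2r^2 .
\]
So $\dist(\Delta,\cC_{\mu_1})=\|u\|\le\epsilon\|\Delta\|$. The definition of $\Phi_\epsilon$, applied to $\Delta/\mu_1$, gives $r\le\mu_1\Phi_\epsilon<r$, a contradiction. \qed

\section{Proof of Theorem~\ref{th:ksup}}

We use \eqref{eq:tools} and its notation $\eta,H$, and then apply Theorem~\ref{th:main}(a) with $\delta=1/2$.

\emph{Part (a).} Let $q=s/k\ge1$. Sorting the coordinates by magnitude and cutting them into blocks of size $k$ shows that
\[
\cR(x)\le\|x\|+\|x\|_1/\sqrt k\quad\text{for all }x,\qquad \cR(u)\le1+q/\rho,\qquad\|u\|\le1+\sqrt q/\rho .
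\]
Adding to $u$ a vector supported on $S^c$, with entries of magnitude at most $|u|_k^\downarrow$, changes neither its dual norm nor its inner product with $\theta^*$. The result is again a subgradient, and so has nonpositive inner product with every $\Delta\in\cD$. For $\Delta\in\cE_{1/2}$ this gives
\[
\|\Delta_{S^c}\|_1/\sqrt k\le\rho\,|\ip u\Delta|\le\mu(\rho+q)+\eta(\rho+\sqrt q).
\]
Also $\|\Delta\|+\|\Delta_S\|_1/\sqrt k\le2\sqrt q\,\|\Delta\|\le2\sqrt q(\sqrt{\mu H}+\eta)$. Since $2\sqrt{q\mu H}\le H/2+2q\mu$, we obtain
\[
H\le H/2+3\mu(\rho+q)+3\eta(\rho+\sqrt q).
\]
If $\beta(\rho+\sqrt q)\le1/24$, the last term is at most $H/4$. Then $H\le12\mu(\rho+q)$, and
\[
\rad(\cE_{1/2})\le\mu\sqrt{12(\rho+q)}+24\beta\mu(\rho+q)\le5\mu\sqrt{\rho+q}.
\]
This is at most $5\beta(\rho+\sqrt q)\,\bar r$, so the radius condition of Theorem~\ref{th:main}(a) holds when $c$ is small.

\emph{Part (b).} Here $\cR(\theta^*)=\|\theta^*\|$. For $\Delta\in\cD$, write $\theta^*+\Delta$ as a convex combination of $k$-sparse vectors $v$ with $\|v\|\le\|\theta^*\|$. Each $v-\theta^*$ is $2k$-sparse, so
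\[
\cR(v-\theta^*)^2\le2\|v-\theta^*\|^2\le4\ip{\theta^*}{\theta^*-v}.
\]
By convexity of $\cR^2$,
\begin{equation}\label{eq:curv}
\cR(\Delta)^2\le4\,|\ip{\theta^*}\Delta|\qquad\text{for all }\Delta\in\cD .
\end{equation}
Thus $H^2\le4\|\theta^*\|(\mu+\eta)$, and $\eta^2\le16\beta^2\|\theta^*\|(\mu+\eta)\le\mu(\mu+\eta)/2$. It follows that $\eta\le\mu$ and $H^2\le8\mu\|\theta^*\|$. If $\mu\le\|\theta^*\|$, then
\[
\rad(\cE_{1/2})\le3\mu^{3/4}\|\theta^*\|^{1/4}\le3\sqrt\beta\,\bar r,
\]
and Theorem~\ref{th:main}(a) applies. If $\mu>\|\theta^*\|$, the claim follows from $\|\hat\theta\|\le\cR(\hat\theta)\le\|\theta^*\|$. \qed

\section{Proof of Theorem~\ref{th:lower}}

The hypothesis gives $\mu^{1/3}\le1/(C_0L^2)$, so $\mu$ is small and $k\le n\mu^2$. Also $1\le\|\theta^*\|\le\sqrt2$. The upper bound in \eqref{eq:lowgds} follows from Theorem~\ref{th:ksup}(a) if $\rho\le\mu^{-1/2}$, and from Theorem~\ref{th:ksup}(b) otherwise.

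For the lower bounds write $\xi=\tau g$, where $\tau=\|w\|/n$ and $g$ is standard Gaussian. With probability at least $1-C/p$,
\begin{equation}\label{eq:events}
\frac1{4n}\le\tau^2\le\frac4n,\qquad\cR^*(\xi)\le\frac\mu2,\qquad\cR^*(W\Delta)\le C\mu\,\cR(\Delta)\quad\text{for all }\Delta .
\end{equation}
The last bound is Lemma~\ref{le:product} with $U=V=\Omega$. In particular $k\tau^2\ge c\mu^2/L$. Below we choose small absolute constants $c_2,c_3\le1$, and then take $C_0$ large in terms of them. Until they are chosen, the generic constants $c,C$ do not depend on $c_2$, $c_3$ or $C_0$.

\begin{lemm}\label{le:space}
Let $c_1=e^{-4}/48$ and $1\le N\le p/4$. There is $x\in[1,\sqrt{2L}]$ such that, with probability at least $1-2e^{-c_1N}$,
\[
\#\{i:|g_i|>x\}\le2N\qquad\text{and}\qquad\#\{i:|g_i|>x+2/x\}\ge c_1N .
\]
\end{lemm}
\begin{proof}
Choose $x$ with $\mathbb P(|g_1|>x)=N/p$; it lies in the stated range. Let $\phi$ be the standard normal density. For $z\ge1$ we have $\phi(z)/(2z)\le\mathbb P(g_1>z)\le\phi(z)/z$. Hence $\mathbb P(|g_1|>x+2/x)\ge e^{-4}N/(6p)$. Both claims follow from Chernoff's bounds for binomial variables.
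\end{proof}

\subsection{The Generalized Dantzig Selector}

We construct a feasible point that fits the largest noise coordinates and uses the resulting slack to shrink the first coordinate. We then show that a solution close to $\theta^*$ would have a larger norm than this point.

Let $\rho_1=\min\{\rho,\mu^{-1/2}\}\ge C_0L^2$ and $N=c_2k\rho_1/L$. Then $c_1N\ge2kL$ and $N\le n\mu^{3/2}\le p/4$. Take $x$ from Lemma~\ref{le:space} and work on its event. At least $k$ entries of $|\xi|$ exceed $\tau x$, so $k\tau^2x^2\le\mu^2/4$.

Let $\hat\Delta=\hat\theta-\theta^*$. Since $\cR(\hat\Delta)\le2\sqrt2$, \eqref{eq:sandwich} and \eqref{eq:events} give $\cR^*(\hat\Delta)\le C\mu$. Then \eqref{eq:curv} gives $\cR(\hat\Delta)\le C\sqrt\mu$. By \eqref{eq:events} we can fix $\epsilon=C\mu^{3/2}\le\mu/2$ such that $\cR^*(W\Delta)\le\epsilon$ both for $\Delta=\hat\Delta$ and for all $\Delta$ with $\cR(\Delta)\le5\sqrt\mu$.

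\emph{Step 1: a competitor.} Let $\mu'=\big((\mu-\epsilon)^2-(k-1)\tau^2x^2\big)^{1/2}$, so that $\tau x\le\mu'\le\mu$. Define $\theta'=\theta^*+\Delta'$ by
\[
\Delta'_1=\xi_1-\mu',\qquad\Delta'_i=\sign(\xi_i)(|\xi_i|-\tau x)_+\quad(i\ge2).
\]
A subscript $-1$ denotes deletion of the first coordinate. The vector $\Delta'_{-1}$ has at most $2N$ nonzero entries, and any $k-1$ of them have length at most $\mu/2$. Therefore
\[
b:=\|\Delta'_{-1}\|^{sp}_{k-1}\le\Big\lceil\frac{2N}{k-1}\Big\rceil\frac\mu2\le\frac{3N\mu}k=\frac{3c_2\rho_1\mu}L ,
\]
and $\cR(\Delta')\le3\mu/2+b\le5\sqrt\mu$. The vector $\xi-\Delta'$ has first entry $\mu'$, and its other entries are at most $\tau x$ in magnitude. So $\cR^*(\xi-\Delta')\le\mu-\epsilon$ and $\cR^*(\xi-\hS\Delta')\le\mu$. Thus $\theta'$ is feasible.

Every vector $v$ satisfies $v_1^2+(\|v_{-1}\|_{k-1}^{sp*})^2\le\cR^*(v)^2$. By duality, $\cR(\theta)^2\le\theta_1^2+(\|\theta_{-1}\|^{sp}_{k-1})^2$ for every $\theta$. Put $\nu_0=\sqrt{k-1}\,\nu\le\sqrt2/\rho$. Then
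\[
\hat\theta_1^2+\nu_0^2-2\nu_0\cR^*(\hat\Delta)\le\|\hat\theta\|^2\le\cR(\hat\theta)^2\le\cR(\theta')^2\le(\theta'_1)^2+(\nu_0+b)^2 .
\]
Consequently
\begin{equation}\label{eq:cost}
\hat\theta_1^2-(\theta_1')^2\le2\nu_0(b+C\mu)+b^2\le C\Big(c_2+\frac1{C_0}\Big)\frac\mu L .
\end{equation}

\emph{Step 2: a small error contradicts \eqref{eq:cost}.} Suppose that $\|\hat\Delta\|^2\le c_1N\tau^2/(2x^2)$. Then at most $c_1N/2$ entries of $|\hat\Delta|$ exceed $\tau/x$. So at least $c_1N/2\ge k$ entries of $|\xi-\hat\Delta|$ exceed $\tau(x+1/x)$, and at least $k-1$ of them have index different from $1$. Feasibility gives $\cR^*(\xi-\hat\Delta)\le\mu+\epsilon$. Hence
\[
(\xi_1-\hat\Delta_1)^2\le(\mu+\epsilon)^2-(k-1)\tau^2(x^2+2)\le(\mu')^2+4\mu\epsilon-k\tau^2\le(\mu')^2-k\tau^2/2 .
\]
The last step holds for large $C_0$, because $\mu\epsilon\le C\mu^2/(C_0L^2)$. It follows that
\[
\hat\theta_1-\theta_1'=\mu'-(\xi_1-\hat\Delta_1)\ge k\tau^2/(4\mu)\ge c\mu/L .
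\]
As $\theta'_1\ge1/2$, we get $\hat\theta_1^2-(\theta_1')^2\ge c\mu/L$. This contradicts \eqref{eq:cost} when $c_2$ is small and $C_0$ is large. With $c_2$ now fixed,
\[
\|\hat\Delta\|^2>c_1N\tau^2/(4L)\ge c\rho_1\mu^2/L^3,
\]
which completes the proof of \eqref{eq:lowgds}.

\subsection{Penalized least squares}

For a fixed set $J$ of $2n$ columns, $\|X_J\|_{\rm op}\le\sqrt n+\sqrt{2n}+\sqrt{6nL}$ with probability at least $1-e^{-3nL}$ \cite{ver18}. A union bound gives an absolute constant $C_1\ge1$ such that, with probability at least $1-1/p$,
\begin{equation}\label{eq:sparseeig}
\|(\hS\Delta)_J\|\le C_1L\|\Delta\|\qquad\text{whenever }\|\Delta\|_0\le2n\text{ and }|J|\le2n .
\end{equation}
Almost surely, no $n+1$ distinct columns of $X$, with any choice of signs, lie on a common affine hyperplane. Set
\[
r=c_3L^{-3/2}\min\{\rho\mu,\mu^{2/3}\},\qquad N=16C_1^2nL^3r^2/c_1 .
\]
For large $C_0$ we have $\mu\le r\le1/2$, $c_1N\ge2kL$ and $N\le Cn\mu^{4/3}\le n/2\le p/4$. Take $x$ from Lemma~\ref{le:space} for this $N$, and work on its event. None of these events depends on $\gamma$.

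Suppose that, for some $\gamma>0$, a solution $\tilde\theta=\theta^*+\tilde\Delta$ has $\|\tilde\Delta\|\le r$. Then $\cR(\tilde\theta)\ge\|\tilde\theta\|\ge1/2$.

\emph{Step 1: the error has large $L_1$ norm.} Let $z=X^T(y-X\tilde\theta)/n=\xi-\hS\tilde\Delta$, and let $\zeta$ be its $k$th largest magnitude. Optimality gives $\cR^*(z)=\gamma$ and $\ip z{\tilde\theta}=\gamma\cR(\tilde\theta)$. Write $\tilde\theta/\cR(\tilde\theta)$ as a convex combination of $k$-sparse vectors $v\in B$ with positive weights. Each $v$ satisfies $\ip zv=\gamma$, so $v=z_I/\gamma$ for a set $I$ of $k$ largest entries of $|z|$. Therefore $\tilde\theta$ is supported on $\{i:|z_i|\ge\zeta\}$, and
\begin{equation}\label{eq:l1}
\|\tilde\Delta\|_1+k\nu\ \ge\ \sum_{i\ge2}|\tilde\theta_i|\ \ge\ \cR(\tilde\theta)\frac{(k-1)\zeta}\gamma\ \ge\ \frac{k\zeta}{4\gamma}.
\end{equation}

\emph{Step 2: the error is sparse.} The residual is nonzero because $\gamma>0$. The suitably signed columns with $|z_i|=\zeta$ thus lie on one affine hyperplane, and there are at most $n$ of them. Hence $\|\tilde\Delta\|_0\le n+2k\le2n$, and \eqref{eq:sparseeig} applies to $\tilde\Delta$. It gives $\gamma\le\mu/2+C_1Lr\le CLr$.

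Call $i$ exceptional if $|(\hS\tilde\Delta)_i|>\tau/x$. By \eqref{eq:sparseeig}, any set of at most $2n$ exceptional indices has size at most $C_1^2L^2r^2x^2/\tau^2\le c_1N/2<2n$. So there are at most $c_1N/2$ exceptional indices in all. By Lemma~\ref{le:space}, at least $c_1N/2\ge k$ entries of $|z|$ then exceed $\tau(x+1/x)$, and so $\zeta>\tau(x+1/x)\ge\tau$. Every $i$ with $|z_i|\ge\zeta$ is consequently exceptional or has $|g_i|>x$. This gives
\[
\|\tilde\Delta\|_0\le2N+c_1N/2+k\le3N,\qquad\text{and so}\qquad\|\tilde\Delta\|_1\le\sqrt{3N}\,r .
\]

\emph{Step 3: conclusion.} Substituting these bounds in \eqref{eq:l1} gives $ck\tau/(Lr)\le k\nu+\sqrt{3N}\,r$. We have $k\tau^2\ge c\mu^2/L$, $\sqrt k\,\nu\le\sqrt2/\rho$ and $\sqrt N\,\tau\le CL^{3/2}r$. Therefore
\[
c\le\frac{Lr\nu}\tau+\frac{Lr^2\sqrt{3N}}{k\tau}\le C\frac{L^{3/2}r}{\rho\mu}+C\frac{L^{7/2}r^3}{\mu^2}\le C(c_3+c_3^3).
\]
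This is false when $c_3$ is small. Hence every solution, for every $\gamma>0$, has error greater than $r$, which is \eqref{eq:lowls}. \qed

\end{document}
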